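\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}

\title{From Local to Almost-Global Minimal Observers for Detectable Systems with Non-Separating Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer is minimal if its only state is the estimate itself. Minimal observers with almost-global convergence have been derived from Lie group structure for attitude estimation and for landmark-inertial SLAM. This paper shows that no such structure is needed. We consider a smooth system on a connected manifold of dimension at least three. Its trajectories stay in a compact set, and its inputs form a closed, shift-invariant class of uniformly bounded and uniformly Lipschitz signals. The output level sets within the compact set are assumed to be nowhere dense and not to disconnect the manifold. We prove that a smooth, time-invariant, locally exponentially stable and almost-globally convergent minimal observer exists if and only if the system is detectable and has a locally exponentially stable minimal observer. On a compact manifold of dimension at least three, generic autonomous systems with two or more outputs therefore have such an observer, while an open set of observable single-output systems have none. The theorem is also applied to the extended Kalman filter and to monocular inertial SLAM. It is an existence result, and the gains it uses are very large.
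\end{abstract}

\section{Introduction}

Every detectable linear time-invariant system has an observer made of one copy of the system and a correction term \cite{luenberger}. Such an observer needs no auxiliary state, no clock and no change of coordinates. A basic question is whether nonlinear systems have observers of the same form. Topology rules out global asymptotic stability on many state spaces \cite{bhat}, so the appropriate goal is convergence from almost every initial estimate.

Geometric observer theory has reached this goal for particular systems, beginning with attitude kinematics and other invariant systems on Lie groups \cite{mahony,lageman}. For inertial navigation and Simultaneous Localisation and Mapping (SLAM), the invariant extended Kalman filter comes with a local guarantee \cite{barrau}. Non-local guarantees have usually been obtained by adding states, such as an automorphism of the group \cite{vangoor}, a virtual gravity vector \cite{boughellaba,vio}, a Riccati equation \cite{bouazza}, or an embedding in a linear system \cite{liu}. Saha, van Goor, Franchi and Banavar \cite{saha} recently showed that the auxiliary state can be held constant in landmark-inertial SLAM (LI-SLAM). They call the resulting almost-global observer \emph{minimal}, because it evolves on the state space of the system. Their design depends on group-affine dynamics and on landmark position measurements.

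The general theory of nonlinear observers has the same division. High-gain observers are minimal when the first output derivatives form a global chart \cite{gauthier}. Under weaker observability one works in a space of higher dimension \cite{andrieu}, and the extra dimensions remain when the observer is rewritten in the original coordinates \cite{bernard}. The closest earlier work is that of Sanfelice and Praly \cite{sanfelice}, who obtain minimal observers from Riemannian metrics. Their detectability condition gives local convergence, and their non-local result also asks that the output level sets be geodesically convex. Methods that give a local observer a large domain of convergence run a second observer beside it \cite{johansen,astolfi}.

In this paper, we prove that a locally exponentially stable minimal observer of a detectable system can be made almost-globally convergent without adding a state. The observer remains smooth and time-invariant, and is unchanged near the estimates that are consistent with the measurement. We assume that the dimension is at least three, that the trajectories are bounded, that the inputs are uniformly Lipschitz, and that the output level sets are nowhere dense and do not disconnect the state space. Detectability is necessary. The topological condition cannot be omitted, but for a non-constant output one extra scalar state replaces it. To our knowledge, no existence theorem for non-local minimal observers was previously available at this level of generality. It does not supersede explicit designs such as \cite{saha}, which have simple gains and allow unbounded trajectories.

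The proof combines two known ideas. One is Rantzer's observation that expansion of a finite volume forces almost-global convergence \cite{rantzer}. The other is that smooth flows in three dimensions can simulate automata, although they cannot make discrete decisions about continuous signals without sometimes failing \cite{branicky}. We place a finite decision tree in thin tubes inside the state space and arrange that every failure expands volume.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:problem} states the problem and derives uniform versions of the assumptions. Section \ref{sec:design} contains the design and the proof of convergence, and Section \ref{sec:apps} gives the applications.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be a smooth connected manifold of dimension $n$ without boundary. Fix a complete Riemannian metric, with norm $|\cdot|$ and distance $d$, and a smooth positive density $\mu$ with $\mu(M)<\infty$. Divergences are taken with respect to $\mu$, with all parameters frozen. For a vector field $P$ and $\Gamma\ge0$, define
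\[
\cD_\Gamma(P):=\dv P-\Gamma|P|.
\]
This quantity is non-increasing in $\Gamma$, and for constants $a,b\ge0$,
\begin{equation}\label{eq:super}
\cD_\Gamma(aP+bP')\ge a\cD_\Gamma(P)+b\cD_\Gamma(P').
\end{equation}

For a bounded time-dependent field $F$, the \emph{expansion} of a solution over a time interval is the integral of $\dv F$ along it. Let $\cE(t)$ be the expansion over $[0,t]$, viewed as a function of the initial point. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\int_M e^{\cE(t)}\,d\mu=\mu(M).
\end{equation}
By Fatou's lemma, the initial points for which $\cE(t)\to\infty$ form a null set.

We use local coordinates $(\theta,\eta)\in\R\times\R^{n-1}$ and write $\varrho=|\eta|$ for the Euclidean norm of $\eta$. The field $\varrho\partial_\varrho=\sum_j\eta_j\partial_{\eta_j}$ is smooth. Near any point, $\mu$ can be given any prescribed smooth positive coordinate density by changing the last coordinate. Fix a smooth non-increasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

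\section{Problem Description}\label{sec:problem}

\subsection{Dynamics and Measurements}

Consider the smooth system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x)\in\R^p,\qquad x\in M.
\end{equation}
Let $K\subset M$ and $U\subset\R^q$ be compact. The case $K=M$ is allowed. Let $\mathcal U$ be a set of signals $[0,\infty)\to U$ with a common Lipschitz constant, closed under forward time shifts and locally uniform limits.

A trajectory is \emph{admissible} if $u\in\mathcal U$ and $x(t)\in K$ for all $t\ge0$. By the Arzel\`a--Ascoli theorem, the admissible trajectories form a compact set for locally uniform convergence. We assume it is non-empty. Write $w=(y,u)$ for the measured signal, $\cW$ for the compact set of values it takes on admissible trajectories, and $L>0$ for a common Lipschitz constant of $x(\cdot)$ and $w(\cdot)$.

The system is \emph{detectable} if any two admissible trajectories with the same input and output satisfy $d(x(t),x'(t))\to0$. The output is \emph{non-separating} if, for every $y\in h(K)$, the complement of
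\[
\Lambda_y:=K\cap h^{-1}(y)
\]
is connected and dense in $M$. By general position, this holds when each $\Lambda_y$ lies in a countable union of submanifolds of codimension at least two. In particular, it holds if $\operatorname{rank}Dh\ge2$ on $K$.

\subsection{Minimal Observers}

A \emph{minimal observer} is a smooth system
\begin{equation}\label{eq:obs}
\dot{\hx}=F(\hx,y,u),\quad \hx\in M,\qquad\text{with}\quad F(x,h(x),u)=f(x,u)\ \text{ on } K\times U.
\end{equation}
It is \emph{locally exponentially stable} if there are $\delta_0,\lambda_0>0$ and $c_0\ge1$ such that, along every admissible trajectory,
\begin{equation}\label{eq:les}
d(\hx(0),x(0))\le\delta_0\ \Longrightarrow\ d(\hx(t),x(t))\le c_0e^{-\lambda_0t}d(\hx(0),x(0)).
\end{equation}
It is \emph{almost-globally convergent} if, in addition, for every admissible trajectory one has $d(\hx(t),x(t))\to0$ for almost every $\hx(0)\in M$.

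We measure the mismatch between an estimate and a measurement by
\[
z(\hx,y):=\min_{x\in K}\big(d(\hx,x)+|y-h(x)|\big).
\]
This function is $1$-Lipschitz in each argument, vanishes exactly when $\hx\in\Lambda_y$, and satisfies $z(\hx,h(x))\le d(\hx,x)$ for $x\in K$.

\subsection{Uniform Forms of the Assumptions}

\begin{lem}\label{lem:top}
Suppose that the output is non-separating. For every $a>0$ there is $b>0$ such that
\begin{enumerate}
\item for each $x\in K$, some $\hx$ with $d(\hx,x)<a$ has $z(\hx,h(x))>b$;
\item for each $y\in h(K)$, the set $\{z(\cdot,y)\ge a\}$ lies in one component of $\{z(\cdot,y)>b\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Item 1 follows from density of the complements, continuity of $z$ and compactness of $K$.

For item 2, fix $y_0\in h(K)$. The compact set $\{z(\cdot,y_0)=a/2\}$ lies in a compact connected set $E\subset M\setminus\Lambda_{y_0}$. Any point with $z\ge a/2$ is joined to $E$ by following a path towards $\Lambda_{y_0}$ until $z=a/2$. Hence $E\cup\{z(\cdot,y_0)\ge a/2\}$ is connected, and $z(\cdot,y_0)>2b$ on it for some $b\in(0,a/4)$. This proves the claim for $|y-y_0|<b$, and $h(K)$ is compact.
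\end{proof}

\begin{lem}\label{lem:det}
Suppose that the system is detectable, and let $F_0$ be a locally exponentially stable minimal observer with compact support in $\hx$. For all small $r>0$ and every $\varepsilon>0$ the following hold.
\begin{enumerate}
\item There are $T,\nu>0$ such that, along any admissible trajectory, a solution of $\dot{\hx}=F_0(\hx,w)+P(t)$ with $\int_0^T|P|\le\nu$ and $z(\hx,y)\le2r$ on $[0,T]$ satisfies $d(\hx(T),x(T))\le\varepsilon$.
\item There are $T_1,\nu_1>0$ such that two admissible trajectories with $|w-w'|\le\nu_1$ on $[0,T_1]$ satisfy $d(x(T_1),x'(T_1))\le\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
There are $r,T_0>0$ such that $\int_0^{T_0}|P|\le r$ and $z\le2r$ on $[0,T_0]$ imply $d(\hx,x)<\delta_0$ at some time in $[0,T_0]$. Otherwise, take counterexamples with $r\to0$ and $T_0\to\infty$. By compactness and Gr\"onwall's inequality, a subsequence converges to an admissible $x$ and an unperturbed solution $\hx$ with $z\equiv0$ and $d(\hx,x)\ge\delta_0$. By \eqref{eq:obs}, $\hx$ is admissible and has the same input and output as $x$. This contradicts detectability.

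Choose $T\ge T_0$ with $c_0\delta_0e^{-\lambda_0(T-T_0)}\le\varepsilon/2$. Item 1 then follows for small $\nu$ from \eqref{eq:les} and Gr\"onwall's inequality, and it remains true when $r$ is decreased. For item 2, apply item 1 to $\hx=x'$ with $P=F_0(x',w')-F_0(x',w)$.
\end{proof}

\section{Observer Design}\label{sec:design}

\subsection{Volume-Expanding Observer Architecture}

The observer uses the local design when the mismatch is small. When the mismatch is large, a volume-expanding field carries the estimate to an \emph{intake}, where it is compressed into a thin tube. The estimate then travels along a tree of tubes, called \emph{tracks}, and the measured signal selects a branch at each \emph{switch}. Its position in the tree thus records the measurement history. Each terminal of the tree lies close to the state determined by the corresponding history.

The estimate may instead follow a false trajectory for a while, miss a branch, or be stopped by another tube. We do not exclude these events. We show that each one expands volume, so that \eqref{eq:liouville} prevents a set of positive measure from failing forever. The first lemma supplies the field that feeds an intake.

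\begin{lem}\label{lem:drain}
Let $\Omega\subset M$ be open and connected, let $N\subset\Omega$ be open and non-empty, let $E\subset\Omega$ be compact, and let $\Gamma>0$. There is a bounded smooth field $V$ on $M$ such that $V$ and $\dv V$ vanish outside $\Omega$,
\[
\cD_\Gamma(V)>0\ \text{ on }\Omega\setminus N,\qquad \cD_\Gamma(V)\ge\Gamma\ \text{ on }E\setminus N.
\]
\end{lem}

\begin{proof}
Cover $\Omega$ by open coordinate balls $B_1,B_2,\dots$ with compact closures in $\Omega$, where $B_1$ is centred in $N$ and each later ball is centred in an earlier one. This is possible because $\Omega$ is connected and any point of a ball can be made its centre. Put $N_1=N$. For $j>1$, let $N_j$ be an open neighbourhood of the centre of $B_j$ whose closure lies in an earlier ball.

In coordinates $\xi$ with $B_j=\{|\xi|<1\}$, let $V_j=-\gamma\xi$ with $\gamma=\exp(-A_j/(1-|\xi|^2))$, extended by zero. Then
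\[
\cD_\Gamma(V_j)\ge\gamma\left(\frac{2A_j|\xi|^2}{(1-|\xi|^2)^2}-C_j\right),
\]
with $C_j$ independent of $A_j$. For large $A_j$ this is positive on $B_j\setminus N_j$.

Let $\Sigma_j=\sum_{i\le j}a_i\cD_\Gamma(V_i)$ with $a_1=1$. Inductively, $\Sigma_{j-1}$ is positive on $(B_1\cup\dots\cup B_{j-1})\setminus N$, which contains the compact set $\overline{N_j}\setminus N$. For small $a_j>0$ we therefore have $\Sigma_j\ge(1-2^{-j})\Sigma_{j-1}$ outside $N$, and the induction continues. Take the $a_j$ small enough that $V=\sum a_jV_j$ converges uniformly with all derivatives. By \eqref{eq:super}, $\cD_\Gamma(V)\ge\lim\Sigma_j>0$ on $\Omega\setminus N$. A large multiple of $V$ satisfies the bound on $E\setminus N$.
\end{proof}

The second lemma prescribes a field near a set of codimension at least two, with almost no loss of divergence outside.

\begin{lem}\label{lem:sheath}
Consider a compact coordinate cylinder or ball $\{\varrho\le2\varrho_0\}$, where $\varrho$ is the Euclidean norm of $k\ge2$ of the coordinates. Let $Z$ be a smooth field, possibly depending on $s>0$ and other parameters, with $|Z|\le C_1$ and $\dv Z\ge-C_1$ on $\{\varrho\le4s\}$. Put $H=s^{-1/4}$ and
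\[
[Z]_s:=\chi\Big(\frac{\varrho}{2s}\Big)Z+\kappa\,\partial_\varrho,\qquad
\kappa:=A\sqrt{\frac s\varrho}\,\Big(1-\chi\Big(\frac\varrho s\Big)\Big)\chi\Big(\frac\varrho{\varrho_0}\Big).
\]
For a sufficiently large constant $A$, uniformly as $s\to0$,
\begin{align*}
\cD_H([Z]_s-Z)&\ge0&&\text{for }\varrho\le2s,\\
\cD_H([Z]_s)&\ge1/s&&\text{for }2s\le\varrho\le4s,\\
\cD_H([Z]_s)&\ge-o(1)&&\text{for }\varrho\ge4s.
\end{align*}
\end{lem}

\begin{proof}
One has $\dv(\kappa\partial_\varrho)=\kappa'+(k-1)\kappa/\varrho+O(\kappa)$. Also $\kappa'\ge-\kappa/(2\varrho)$, apart from an error $O(\sqrt s)$ where $\varrho\ge\varrho_0$. Up to that error,
\[
\cD_H(\kappa\partial_\varrho)\ge\kappa\Big(\frac1{2\varrho}-CH\Big).
\]
For $\varrho\le s^{1/3}$ this is at least $\kappa/(4\varrho)$. For $\varrho\ge s^{1/3}$ it is at least $-O(s^{1/12})$, because $\kappa\le As^{1/3}$. This proves the first and third bounds. On $2s\le\varrho\le4s$ the radial term contributes at least $A/(32s)$, and the term $\chi Z$ contributes at least $-C'/s$ with $C'$ independent of $A$.
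\end{proof}

\subsection{Observer Design}

\begin{thm}\label{thm:main}
Consider system \eqref{eq:sys} in the setting of Section \ref{sec:problem}, with $n\ge3$ and a non-separating output. An almost-globally convergent minimal observer exists if and only if the system is detectable and has a locally exponentially stable minimal observer. If the system is detectable and $F_{\rm loc}$ is any such local observer, there is a minimal observer $F$ with the following properties.
\begin{enumerate}
\item $F=F_{\rm loc}$ wherever $z(\hx,y)\le r_2$, for some $r_2>0$. The observer is locally exponentially stable, and its solutions exist for all time along admissible trajectories.
\item For every admissible trajectory, $d(\hx(t),x(t))\to0$ exponentially for all $\hx(0)$ outside a closed set of measure zero.
\item If $M$ is compact, there are $C,c>0$ such that, for every admissible trajectory,
\[
\int_M d(\hx(t),x(t))\,d\mu(\hx(0))\le Ce^{-ct}.
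\]
\end{enumerate}
\end{thm}

We construct $F$ in five steps and then prove the theorem. All fields are defined for every $w$, and all estimates are for $w\in\cW$. The track radius $s$ is chosen last. Constants $C,c$ do not depend on $s$, and $o(1)$ refers to $s\to0$. As before, $H=s^{-1/4}$.

\paragraph{Step 1: constants.}
Multiply $F_{\rm loc}$ by a cut-off that equals $1$ within distance $1$ of $K$ and has compact support $D$. The result $F_0$ is a minimal observer satisfying \eqref{eq:les} for some $\delta_0,c_0,\lambda_0$. Using Lemmas \ref{lem:top} and \ref{lem:det}, choose in order:
\begin{itemize}
\item $r\le1/2$ as in Lemma \ref{lem:det}, so small that $\{z(\cdot,y)>5r\}$ is non-empty for all $y\in h(K)$;
\item $r_1\le r/2$ such that $\{z(\cdot,y)\ge r/2\}$ lies in one component $\Omega_y$ of $\{z(\cdot,y)>2r_1\}$;
\item $\delta=\min(\delta_0,r_1/(2c_0))$, and $r_*\le r$ such that each $x\in K$ is at distance less than $\delta/4$ from a point with $z(\cdot,h(x))>2r_*$;
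\item $r_2\le\min(r_1,r_*)/7$ such that $\{z(\cdot,y)\ge r_*\}$ lies in one component of $\{z(\cdot,y)>7r_2\}$;
\item $\delta_c=\min(\delta_0,r_2/c_0)$, then $T,\nu$ from Lemma \ref{lem:det}(1) with $\varepsilon=\delta_c$, and $T_1,\nu_1$ from Lemma \ref{lem:det}(2) with $\varepsilon=\delta/4$.
\end{itemize}
Call the estimate \emph{captured} once $d(\hx,x)\le\delta_c$. By \eqref{eq:les} and Gr\"onwall's inequality, there are $T_2,\nu_2>0$ with the following property.
\begin{quote}
(G) A solution of $\dot{\hx}=F_0+P$ that starts within $\delta$ of $x$ has $d(\hx,x)<r_1$ as long as $t\le T_2$ and $\int_0^t|P|\le\nu_2$. If $\int_0^{T_2}|P|\le\nu_2$, it is captured by time $T_2$.
\end{quote}
Finally, fix $C_0\ge1+L+\sup(|F_0|+|\dv F_0|)$ and $\Gamma>C_0$ with
\begin{equation}\label{eq:Gamma}
\Gamma\min(\nu,r/C_0)\ge C_0T+1.
\end{equation}

\paragraph{Step 2: the decision tree.}
Let $\epsilon=\min(r_2,\nu_1)/14$, and let $w_i=(y_i,u_i)\in\cW$, $i=1,\dots,m$, be an $\epsilon$-net of $\cW$. Repeat a point if necessary so that $m\ge2$. Choose an integer $J$ such that $\tau=T_1/J$ satisfies $L\tau\le\min(\epsilon,\delta/4)$, and put $\Delta=\tau/m$.

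A sequence $(i_0,\dots,i_j)$ is a \emph{record} if some admissible trajectory, called a witness, satisfies
\begin{equation}\label{eq:record}
|w(t)-w_{i_l}|\le7\epsilon\quad\text{whenever }|t-l\tau|\le2\tau,\qquad l=0,\dots,j.
\end{equation}
Consider an index $i_0$ together with a binary word of length at most $mJ$, split into blocks of $m$ bits. This pair is a \emph{node} if every complete block contains a $1$, and if $i_0$ followed by the position of the first $1$ in each complete block is a record. Deleting the last bit of a node gives its parent. For a node $v$ whose record ends in $i_j$, put $y_v=y_{i_j}$. The values $y_v$ of a node and its parent differ by at most $14\epsilon\le r_2$.

A node of length $k<mJ$ is a switch, and it tests the index $i(v)=1+(k\bmod m)$. A node of length $mJ$ is a terminal. Choose distinct points of $M$ as follows:
\begin{itemize}
\item for each $i$, an intake point $o_i$ with $z(o_i,y_i)>5r$;
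\item for each switch, a point $b_v$ with $z(b_v,y_v)>5r$;
\item for each terminal, a point $b_v$ with $d(b_v,x_v(T_1))<\delta/4$ and $z(b_v,y_v)>r_*$, where $x_v$ is a witness of its record.
\end{itemize}
Surround these points by disjoint neighbourhoods of diameter less than $r_2$. The charts used in Steps 3 and 4 lie inside them. A \emph{cell} is a coordinate cylinder $\{|\theta|\le4\theta_0,\ \varrho\le4\theta_0\}$ centred at an intake or switch point. The number $\theta_0<\min(1,\Delta/8)$ may depend on the cell.

We will use radii $0<s_0<s_1<\dots<s_{mJ}<s$. They are fixed multiples of $s$, specified in Step 5.

\paragraph{Step 3: the intakes.}
Take a cell at $o_i$ in which $\mu=d\theta\,d\eta$, and let $N_i=\{|\theta|<\theta_0/2,\ \varrho<\theta_0\}$. Let $V_i$ be given by Lemma \ref{lem:drain} for $\Omega_{y_i}$, $N_i$ and $E=D\cap\{z(\cdot,y_i)\ge r/2\}$.

The next field concentrates the negative divergence of $V_i$ in a thin cylinder. In the cell, put
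\[
S_i=-q_i\,\varrho\partial_\varrho,\qquad q_i=B\,a(\theta)\,b(\varrho^2)\,\sigma(\varrho/s_0)\,\varrho^{1-n}.
\]
The functions $a,b,\sigma$ are smooth and non-negative, and are chosen as follows.
\begin{itemize}
\item $a=1$ for $|\theta|\le\theta_0/2$, and $a=0$ for $|\theta|\ge\theta_0$.
\item $b$ is non-increasing, with $b'\le-1$ on $[0,\theta_0^2]$ and $b=0$ on $[4\theta_0^2,\infty)$.
\item $\sigma$ is non-decreasing, with $\sigma(t)=t^{n+1}$ near $0$ and $\sigma=1$ on $[1,\infty)$.
\end{itemize}
The field $S_i$ is smooth, and $\dv S_i=-Ba\,\varrho^{2-n}\partial_\varrho(b\sigma)$. For $\varrho\ge s_0$ this is non-negative, and it is at least $2B$ in $N_i$. Fix $B>0$ so that $2B+\dv V_i\ge\Gamma$ on $N_i$. Since $t\sigma'(t)\le C\sigma(t)$ and $\sigma(t)\le Ct^{n+1}$, we also have, everywhere,
\begin{equation}\label{eq:sink}
\dv S_i\ge-Cq_i,\qquad q_i\le Cs_0^{-n-1}\varrho^2.
\end{equation}

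Let $\psi_i(w)\ge0$ be smooth functions supported in $|w-w_i|\le2\epsilon$, with sum $1$ on $\cW$. Set $V=\sum\psi_iV_i$ and $S=\sum\psi_iS_i$. Then $V=0$ where $z\le r_1$. Define subsets of $M\times\cW$ by
\[
\mathcal I_i=\{\psi_i(w)>0,\ |\theta|<\theta_0,\ \varrho<s_0\},\qquad
\mathcal C=\{z\ge r\}\setminus\bigcup_i\mathcal I_i,
\]
where $\mathcal I_i$ refers to the cell at $o_i$. On $\mathcal C$, every $i$ with $\psi_i>0$ has $z(\hx,y_i)\ge r/2$. Hence $\dv(V_i+S_i)$ is positive there, and is at least $\Gamma>C_0$ if $\hx\in D$. Therefore
\begin{equation}\label{eq:pos}
\dv(F_0+V+S)>0\quad\text{on }\mathcal C.
\end{equation}
Over each compact subset of $M$, there is a positive lower bound independent of $s$.

\paragraph{Step 4: the switches.}
At a switch point $b_v$, take coordinates with $\mu=e^{\lambda_1\theta}d\theta\,d\eta$, so that $\dv\partial_\theta=\lambda_1$. Choose $\lambda_1$ so large that $Z=\partial_\theta-F_0-V$ has non-negative divergence nearby. Apply Lemma \ref{lem:sheath} to a coordinate ball, with $k=n$ and with a parameter $s'$ in place of $s$.

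Let $\alpha_v(y)\in[0,1]$ be smooth, equal to $1$ for $|y-y_v|\le5r_2$ and to $0$ for $|y-y_v|\ge6r_2$. Let $F_1$ be the sum of $F_0+V$ and all the fields $\alpha_v[Z]_{s'}$. The negative part of the divergence of each added field tends to zero with $s'$. Fix $s'$ small enough to preserve \eqref{eq:pos} with a uniform margin. Then choose a cell inside the ball of radius $s'$. In this cell,
\begin{equation}\label{eq:cell}
F_1=\partial_\theta\quad\text{whenever }|y-y_v|\le5r_2.
\end{equation}

We need the following smooth functions.
\begin{itemize}
\item $a_1,a_2,a_3\ge0$ have integral $1$ and consecutive disjoint supports in $(-\theta_0,\theta_0)$.
\item $g_i(w)\in[-1,1]$ equals $1$ for $|w-w_i|\le2\epsilon$ and $-1$ for $|w-w_i|\ge3\epsilon$.
\item $\phi$ is odd and non-decreasing, with $\phi(t)=Ht$ for $|t|\le s^2$ and $|\phi|\le2Hs^2$.
\item $\iota(t)\in[0,1]$ equals $0$ for $t\le-s^2$ and $1$ for $t\ge s^2$.
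\end{itemize}
For a switch of length $k$, define
\[
W_v=\alpha_v\,\chi(\varrho/\theta_0)\Big[\big(a_1(\theta)s_{k+1}g_{i(v)}(w)+a_2(\theta)\phi(\eta_1)\big)\partial_{\eta_1}+\ell\,a_3(\theta)\iota(\eta_1)\,\partial_{\eta_2}\Big].
\]
The first stage writes a measurement into $\eta_1$, and the second expands the region near $\eta_1=0$. The third shifts $\eta_2$ by $\ell$ or by $0$, according to the sign of $\eta_1$.

The field in square brackets has divergence $a_2\phi'\ge0$, and its size is at most $C\ell+o(1)$. Thus $\dv W_v\ge-C\ell-o(1)$. Fix $\ell\in(0,\theta_0/2)$ small enough to preserve \eqref{eq:pos} with a uniform margin.

\paragraph{Step 5: the tracks.}
For each node $v$, we join $b_v$ to the point of its parent, or to $o_{i_0}$ if its word is empty. Both endpoints have $z(\cdot,y_v)\ge r_*$, so there is a path between them in $\{z(\cdot,y_v)>7r_2\}$. Reroute it within the neighbourhoods of Step 2 so that it meets the cells only as follows.
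\begin{itemize}
\item It leaves the cell of its parent along $2\theta_0\le\theta\le4\theta_0$, on the line $\eta=0$ if the last bit of $v$ is $0$ and on $\eta=\ell e_2$ if it is $1$.
\item If the word is empty, it instead starts with the whole axis of the intake cell.
\item If $v$ is a switch, it ends along $-4\theta_0\le\theta\le-2\theta_0$, $\eta=0$, in the cell of $v$. If $v$ is a terminal, it ends at $b_v$.
\end{itemize}
Since $n\ge3$, a small perturbation makes these tracks embedded and mutually disjoint.

Choose disjoint tubular neighbourhoods contained in $\{z(\cdot,y_v)>5r_2\}$, meeting the cells only around the segments just listed. Give them coordinates $(\theta,\eta)$ in which the track is $\eta=0$. In the cells, these coordinates are to agree with the cell coordinates up to a translation of $\theta$ and an isometry in $\eta$. Parametrise the middle of each track so that the total increase of $\theta$ between the two points it joins is $\Delta$.

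Call the start of an intake track and the end of a terminal track \emph{free ends}. On each track choose smooth functions with values in $[0,1]$,
\[
\beta=\beta_1(\theta)\beta_2(y),\qquad \omega=1-(1-\omega_1(\theta))(1-\omega_2(y)).
\]
The function $\beta$ turns the track on, and $\omega$ makes it strongly repelling before it is turned off. We require the following.
\begin{itemize}
\item $\omega_2=0$ for $|y-y_v|\le r_2$ and $\omega_2=1$ for $|y-y_v|\ge2r_2$. Also $\beta_2=1$ for $|y-y_v|\le3r_2$ and $\beta_2=0$ for $|y-y_v|\ge4r_2$.
\item Away from the ends, $\beta_1=1$ and $\omega_1=0$. At an end in a switch cell, $\beta_1$ falls to zero inside the cell and $\omega_1=0$.
\item Towards a free end, $\omega_1$ rises to $1$ and stays there, and strictly afterwards $\beta_1$ falls to zero. At an intake this happens in $\theta<-2\theta_0$. At a terminal it happens in a part of the tube within distance $\delta/4$ of $b_v$.
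\end{itemize}
Apply Lemma \ref{lem:sheath} with $k=n-1$ to define
\[
P_v=\beta^2[Z_v]_s,\qquad Z_v=\partial_\theta+(\lambda+\omega/s)\,\varrho\partial_\varrho-F_1.
\]
There is $C_1$, independent of $\lambda$, such that for small $s$ one has $|Z_v|\le C_1$ and $\dv Z_v\ge\lambda+\omega/s-C_1$ on $\varrho\le4s$. Fix $\lambda=(1+\Gamma)C_1$, and set
\[
s_k=s\,(8e^{2\lambda\Delta})^{k-mJ-1}.
\]
The observer is
\begin{equation}\label{eq:F}
F=F_1+S+\sum_{v\ \rm switch}W_v+\sum_vP_v,
\end{equation}
with $s$ sufficiently small.

Call $\{\varrho\le2s,\ \omega<1\}$ the \emph{core} of a track. The next lemma collects the divergence bounds that we need.

\begin{lem}\label{lem:div}
For small $s$, one has $\dv F>0$ on $\mathcal C$, and
\begin{align}
\dv F&\ge-C_0+\Gamma|F-F_0|+\Gamma\mathbf 1_{\{z\ge r\}}&&\text{if }z\le2r,\label{eq:d1}\\
\dv F&\ge-C_0+H|F-F_0|&&\text{if }z\le r_1,\text{ outside the cores},\label{eq:d2}\\
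\dv F&\ge-C_0+1/(2s)&&\text{if }z\le r_1,\ \varrho\le2s,\ \beta=\omega=1.\label{eq:d3}
\end{align}
Everywhere, $\dv F\ge-C-C\sum_i\psi_iq_i$.
\end{lem}

\begin{proof}
On $\varrho\le2s$ we have $\cD_\Gamma(Z_v)\ge0$, and $\cD_H(Z_v)\ge1/(2s)$ where $\omega=1$. By Lemma \ref{lem:sheath} and \eqref{eq:super},
\begin{gather*}
\cD_\Gamma([Z_v]_s)\ge-o(1)\ \text{ everywhere},\qquad \cD_H([Z_v]_s)\ge-o(1)\ \text{ outside the core},\\
\cD_H([Z_v]_s)\ge1/(2s)\ \text{ where }\omega=1,\ \varrho\le4s.
\end{gather*}
Multiplication by $\beta^2$ adds the divergence term $2\beta\,\partial_\theta\beta\,\chi(\varrho/2s)\,d\theta(Z_v)$. In a switch cell this vanishes by \eqref{eq:cell}. Elsewhere it is non-zero only where $\omega=1$ and $\varrho\le4s$, and there $\beta^2/(2s)-C\beta\ge-O(s)$. Hence $\cD_\Gamma(P_v)\ge-o(1)$ everywhere, and $\cD_H(P_v)\ge-o(1)$ outside the core. The added term also vanishes where $\beta=1$.

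The fields $S$, $W_v$ and $F_1-F_0-V$ are supported in $\{z>3r\}$. So is $N_i$ whenever $\psi_i>0$. Thus $F-F_0=V+\sum P_v$ on $\{z\le2r\}$, where $\cD_\Gamma(V)\ge\Gamma\mathbf 1_{\{z\ge r\}}$. Moreover, $V=0$ on $\{z\le r_1\}$. This gives \eqref{eq:d1}--\eqref{eq:d3}. The tracks lie in a fixed compact set, so their $o(1)$ losses preserve positivity on $\mathcal C$. The last claim follows from \eqref{eq:sink}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Proof of necessity}:
An almost-globally convergent observer is locally exponentially stable by definition. Let $x,x'$ be admissible with the same input and output. An open set of initial estimates converges to $x'$, and almost all of these also converge to $x$. Hence $d(x,x')\to0$.

\underline{Proof of item 1}):
Every term of $F-F_0$ vanishes where $z\le r_2$, and $F_0=F_{\rm loc}$ there. In particular, $F$ satisfies \eqref{eq:obs}. A solution of $F_0$ starting from a captured estimate keeps $z\le c_0\delta_c\le r_2$, so it is a solution of $F$. Captured estimates therefore converge as in \eqref{eq:les}. Solutions exist for all time because $F$ is bounded on $M\times\cW$ and the metric is complete.

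\underline{Proof of item 2}):
Fix an admissible trajectory and a solution $\hx$ that is never captured. We show that $\cE(t)\to\infty$ by studying two kinds of episode.

\emph{Episodes of small mismatch.}
Suppose that $z\le r$ at some time. End the episode as soon as $z=2r$, or the integral of $|F-F_0|$ reaches $\nu$, or time $T$ has passed. The third case would give capture by Lemma \ref{lem:det}. In the first case, the inequality $|\dot z|\le C_0+|F-F_0|$ shows that the integral of $1+|F-F_0|$ over the times with $z\ge r$ is at least $r/C_0$. In both remaining cases, \eqref{eq:d1} and \eqref{eq:Gamma} show that the expansion over the episode is at least $1$.

\emph{Episodes in the tree.}
Suppose that $(\hx,w)$ lies in the closure of $\mathcal I_{i_0}$ at some time. Then $|w-w_{i_0}|\le2\epsilon$, so $|y-y_{i_0}|\le r_2$ for the next $2\Delta$ units of time. On the intake track the dynamics are therefore
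\[
\dot\theta=1,\qquad\dot\eta=(\lambda\beta_1^2-\psi_{i_0}q_{i_0})\,\eta.
\]
Let $Q$ be the integral of $\psi_{i_0}q_{i_0}$ from the start of the episode. Then $\varrho\le s_0e^{2\lambda\Delta-Q}$, and \eqref{eq:sink} gives $\dot Q\le Cs_0^{1-n}e^{-2Q}$. Hence $e^{2Q}\le1+Cs_0^{1-n}$. By Lemma \ref{lem:div}, the expansion along this track is at least
\begin{equation}\label{eq:loss}
-C\log(1/s).
\end{equation}
For the rest of the episode, which has bounded duration, $\dv F\ge-C_0$. We will show that it contains an interval with expansion at least $cH-C$.

Shift time so that the estimate passes the middle of the first switch cell at $t=0$. We claim that, until the episode is stopped, the estimate reaches a node $v$ of length $k$ at time $k\Delta$, and the true trajectory witnesses its record. If $v$ is a switch, we also claim that the estimate enters the support of $W_v$ with $\varrho\le s_{k+1}/4$. These statements hold for $k=0$.

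Suppose that they hold at a switch $v$. By \eqref{eq:record}, $|y-y_v|\le r_2$ during the passage, so $F=\partial_\theta+W_v$ between the incoming and outgoing tracks. The first stage adds to $\eta_1$ the number $s_{k+1}$ times an average of $g_{i(v)}(w)$. The second stage preserves the sign of $\eta_1$ and does not decrease $|\eta_1|$.

If $|\eta_1|<s^2$ after the second stage, then this inequality held throughout that stage. Thus $\dv W_v=Ha_2$ during it, and its expansion is at least $H-C$. Stop the episode in this case.

Otherwise the third stage shifts $\eta_2$ by exactly $0$ or $\ell$, and so produces a bit. This bit is $1$ if $g_{i(v)}=1$ throughout the first stage, and $0$ if $g_{i(v)}=-1$ throughout it.

The tests of block $j$ take place in an interval of length $\tau$ that lies within $2\tau$ of $j\tau$. Some net point stays within $2\epsilon$ of $w$ throughout that interval, so a completed block contains a $1$. If its first $1$ is at position $i_j$, then $|w-w_{i_j}|<3\epsilon$ at some time in the interval. Since $L\tau\le\epsilon$, this implies \eqref{eq:record} for $l=j$. The extended word is therefore a node $v'$, witnessed by the true trajectory.

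Consequently the outgoing track exists, and $|y-y_{v'}|\le r_2$ while the estimate follows it. The estimate leaves the switch at distance at most
\[
s_{k+1}/4+s_{k+1}+2Hs^2\le2s_{k+1}
\]
from its axis. Along the track, before any free end, $\dot\theta=1$ and $\dot\eta=\lambda\beta_1^2\eta$. The distance therefore stays below $2e^{2\lambda\Delta}s_{k+1}=s_{k+2}/4\le s/4$. This proves the claim.

If the episode is not stopped at a switch, the estimate reaches the free end of a terminal track $v$. Let $t_d\in[T_1-\Delta,T_1]$ be the first time at which $\varrho=2s$ or $\omega_1=1$ on that track. The trajectories $x$ and $x_v$ witness the same record, so their signals differ by at most $14\epsilon\le\nu_1$ on $[0,T_1]$. Hence
\begin{align*}
d(\hx(t_d),x(t_d))&\le d(\hx(t_d),b_v)+d(b_v,x_v(T_1))\\
&\quad+d(x_v(T_1),x(T_1))+d(x(T_1),x(t_d))\le\delta.
\end{align*}
The estimate is never captured. By (G), there is therefore a time $t_e\le t_d+T_2$ with $\int_{t_d}^{t_e}|F-F_0|=\nu_2$ and $z<r_1$ on $[t_d,t_e]$. End the episode at $t_e$. If the solution avoids all cores on $(t_d,t_e)$, then \eqref{eq:d2} gives expansion at least $H\nu_2-C$.

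It remains to treat a return to a core. Let $t_1$ be the infimum of the times in $(t_d,t_e)$ at which the solution is in a core, and consider that track. Since $z<r_1$, its cut-offs inside switch cells play no part, and neither do $S$ or the fields $W_v$. On the set $\mathcal T=\{\varrho\le2s,\ \beta=1\}$ we thus have
\begin{equation}\label{eq:barrier}
\dot\theta=1,\qquad\dot\varrho\ge\lambda\varrho.
\end{equation}
Immediately after $t_d$, the solution either leaves $\mathcal T$ or moves further into the region $\omega_1=1$ at the end of the terminal track. Hence $t_1>t_d$, and the solution cannot stay in $\mathcal T$ throughout $[t_d,t_1]$.

Let $[t_0,t_1]$ be the maximal interval ending at $t_1$ that it spends in $\mathcal T$, so that $t_0>t_d$. By \eqref{eq:barrier}, it cannot enter $\mathcal T$ through $\varrho=2s$. At time $t_0$ it is therefore in the closure of $\{\beta<1\}$. In the variables $(\theta,y)$, that set is at a fixed positive distance from $\{\omega<1\}$. It follows that $t_1-t_0\ge c$. On $[t_0,t_1)$ we have $\beta=\omega=1$, and \eqref{eq:d3} gives expansion at least $c/(2s)-C$.

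In every case, using \eqref{eq:loss}, the expansion over the episode is at least
\[
cs^{-1/4}-C\log(1/s)-C.
\]
Fix $s$ so small that this is at least $1$. This choice is independent of the trajectory and of the initial estimate.

\emph{Summing the episodes.}
After an episode ends, start the next at the first time when $z\le r$ or $(\hx,w)$ is in the closure of some $\mathcal I_i$. Each episode has bounded duration and expansion at least $1$. The divergence is bounded during episodes, so they do not accumulate in finite time, and the loss within one episode is bounded. Between episodes the solution is in $\mathcal C$, where $\dv F>0$. If there are infinitely many episodes, it follows that $\cE(t)\to\infty$.

Otherwise the solution eventually stays in the closed set $\mathcal C$. Outside a compact subset of $M$ one has $F=V$ and $\dv F\ge\Gamma|F|$. By compactness, $\dv F$ dominates a fixed positive multiple of $|F|$ on all of $\mathcal C$. If $\cE$ were bounded, the solution would have finite length and would stay in a compact set. Then $\dv F$ would have a positive lower bound along it, which is a contradiction. So again $\cE(t)\to\infty$.

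By \eqref{eq:liouville}, the estimates that are never captured form a null set. Its complement is open, because a captured solution eventually has $d(\hx,x)<\delta_c$.

\underline{Proof of item 3}):
If $M$ is compact, $\dv F$ has a positive lower bound on $\mathcal C$. With $s$ now fixed, the preceding argument gives constants $c',C'>0$ such that $\cE(t)\ge c't-C'$ for every solution not captured by time $t$. These constants are uniform over admissible trajectories. By \eqref{eq:liouville}, the initial estimates not captured by time $t/2$ have measure at most $\mu(M)e^{C'-c't/2}$. Their error is at most the diameter of $M$. All others have error at most $c_0\delta_ce^{-\lambda_0t/2}$ at time $t$.
\end{proof}

\section{Applications}\label{sec:apps}

We repeatedly use the standard fact that, along trajectories in a compact set, uniform exponential stability of the linearised error implies \eqref{eq:les}.

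\subsection{Autonomous Systems}

For autonomous systems, the local observer can be obtained from an observability Gramian, as in \cite{sanfelice}.

\begin{cor}\label{cor:aut}
Consider $\dot x=f(x)$ with $n\ge3$ and a non-separating output. Suppose that, for some $k$, the map $(h,L_fh,\dots,L_f^kh)$ is injective on $K$ and has injective differential at every point of $K$. Then an almost-globally convergent minimal observer exists.
\end{cor}

\begin{proof}
Injectivity gives detectability. Let $\varphi_t$ be the flow of $f$. For small $t_0>0$, define near $K$ the quadratic form
\[
G(e,e)=\int_{-t_0}^0\exp(t)\,|D(h\circ\varphi_t)e|^2\,dt.
\]
It is positive definite near $K$ by the assumption on the differential. Integration by parts gives $(L_fG)(e,e)\le|Dh\,e|^2-G(e,e)$. Take $F_{\rm loc}=f+G^{-1}Dh^\top(y-h)$, with the correction cut off away from $K$. Its linearised error satisfies $\frac d{dt}G(e,e)\le-G(e,e)$, so Theorem \ref{thm:main} applies.
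\end{proof}

On $M=\R^n$ with $n\ge3$, the output is non-separating as soon as one component of $h$ has no critical point. Indeed, the level sets are then nowhere dense, and a bounded component of $\R^n\setminus\Lambda_y$ would contain an extremum of that component of $h$. Corollary \ref{cor:aut} thus allows a single linear output, however many derivatives are needed to determine the state.

On compact manifolds the number of outputs is decisive.

\begin{cor}\label{cor:gen}
Let $K=M$ be compact, with $n\ge3$. Give the smooth autonomous pairs $(f,h)$ the $C^{2n+1}$ topology.
\begin{enumerate}
\item If $p\ge2$, an open dense set of pairs have an almost-globally convergent minimal observer.
\item If $p=1$, a non-empty open set of pairs are detectable and have a locally exponentially stable minimal observer, but have no almost-globally convergent one.
\end{enumerate}
\end{cor}

\begin{proof}
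By Takens \cite[Theorem 3]{takens}, the map $(h_1,L_fh_1,\dots,L_f^{2n}h_1)$ is an embedding for generic $(f,h_1)$. This property is open because $M$ is compact.

Let $p\ge2$. By jet transversality, for an open dense set of maps $h$, the set where $\operatorname{rank}Dh\le1$ is empty or a submanifold of codimension $(n-1)(p-1)\ge2$. Away from it, each level set lies locally in a submanifold of codimension two. The output is non-separating, and Corollary \ref{cor:aut} gives item 1.

Let $p=1$. Choose $f$ with a hyperbolic equilibrium $x_0$ and a closed ball $B\not\ni x_0$ on whose boundary $f$ points strictly inwards. Choose $h$ so that $\partial B$ is a regular component of the level set $h=h(x_0)$. These properties persist under small perturbations, with $x_0$ and $B$ moving slightly. Along the trajectory $x\equiv x_0$, condition \eqref{eq:obs} forces every minimal observer to equal $f$ on $\partial B$. Estimates starting in $B$ never leave it, and so do not converge. An open subset of these pairs have Takens' embedding property. They are detectable and have the local observer constructed in Corollary \ref{cor:aut}.
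\end{proof}

\subsection{Observers with Additional States}

One scalar state removes the obstruction in Corollary \ref{cor:gen}(2).

\begin{cor}
Let $n\ge2$ and let $h$ be non-constant. If system \eqref{eq:sys} is detectable and has a locally exponentially stable minimal observer, then it has a smooth time-invariant almost-globally convergent observer on $M\times\R$, whose first component is the estimate.
\end{cor}

\begin{proof}
Adjoin $\dot\zeta=-\zeta$ to the system and to the local observer, and use the compact set $K\times\{0\}$. Since $\Lambda_y\ne M$, the complement of $\Lambda_y\times\{0\}$ is connected and dense. Apply Theorem \ref{thm:main}.
\end{proof}

The extended Kalman filter (EKF) converges locally under standard assumptions \cite{krener}. It can be viewed as a minimal observer for the system together with its Riccati equation. This makes it possible to enlarge its domain of convergence without enlarging its state.

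\begin{cor}
Let $M\subset\R^n$ be open and connected, with $n\ge2$. Suppose that system \eqref{eq:sys} is detectable and each $\Lambda_y$ is nowhere dense. Fix positive definite matrices $Q,R$, and put $A=D_xf$ and $G=Dh^\top R^{-1}Dh$. Suppose that along every admissible trajectory the equation
\begin{equation}\label{eq:ric}
\dot P=AP+PA^\top+Q-PGP
\end{equation}
has a solution in a fixed compact set $K_P$ of positive definite matrices. Then there is a smooth time-invariant filter with state $(\hx,\hat P)$ that equals the EKF near $\{\hx\in\Lambda_y,\ \hat P\in K_P\}$. For every admissible trajectory, its estimate converges exponentially from almost every $(\hx(0),\hat P(0))$.
\end{cor}

\begin{proof}
Adjoin \eqref{eq:ric} to the system and use the compact set $K\times K_P$. The complement of $\Lambda_y\times K_P$ is dense. It is connected, because both factors are proper subsets of connected spaces.

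Along any admissible extended trajectory, the Lyapunov function $e^\top P^{-1}e$ shows that $A-PG$ is uniformly exponentially stable. The difference $X=P-P'$ along two such trajectories with the same input satisfies
\[
\dot X=(A-PG)X+X(A'-P'G')^\top+O(|x-x'|).
\]
Hence the extended system is detectable. The linearised EKF error is block triangular, with stable diagonal blocks $A-PG$ and $X\mapsto(A-PG)X+X(A-PG)^\top$. The EKF is therefore a locally exponentially stable minimal observer for the extended system, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Monocular Landmark-Inertial SLAM}

We return to the problem of \cite{saha}, with bearings in place of landmark positions. Its base space coordinates are the body-frame gravity direction $\gamma$, velocity $v$ and landmark positions $p_1,\dots,p_N$. With the inertial input $u=(\Omega,a)$ and gravitational constant $g$, the system is
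\begin{equation}\label{eq:slam}
\dot\gamma=-\Omega\times\gamma,\quad
\dot v=-\Omega\times v+a+g\gamma,\quad
\dot p_i=-\Omega\times p_i-v,\quad y_i=\frac{p_i}{|p_i|},
\end{equation}
on $M=\mathbb S^2\times\R^3\times(\R^3\setminus\{0\})^N$. Let $R(t)$ be an attitude of the robot, so that $\dot R\xi=R(\Omega\times\xi)$ for all $\xi$, and $R\gamma=e_3$.

\begin{cor}
Let $K$ and $\mathcal U$ be as in Section \ref{sec:problem}. Suppose that on no admissible trajectory is any inertial bearing $Ry_i$ constant. Then \eqref{eq:slam} has an almost-globally convergent minimal observer.
\end{cor}

\begin{proof}
The output has rank $2N$, so it is non-separating. Put $\Pi_y=I-yy^\top$ and $B_i=R\Pi_{y_i}R^\top$. There are $T_0,c>0$ such that
\[
\int_t^{t+T_0}B_i\succeq cI
\]
on all admissible trajectories. Otherwise, compactness and shift invariance would give one with $B_i\xi\equiv0$ for a unit vector $\xi$, and $Ry_i$ would be constant. By the standard persistence of excitation criterion, $\dot\xi=-B_i\xi$ is uniformly exponentially stable.

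Consider two admissible trajectories with the same input and output. Their differences in $g\gamma$, $v$ and $p_i$, multiplied by the same $R$, obey a chain of integrators. Boundedness forces the first two differences to vanish and the third to be constant. That constant lies in the kernel of $B_i(t)$ for all $t$, so it is zero. The system is detectable.

For the local observer, take a copy of \eqref{eq:slam}. Add the corrections
\[
\frac{k^2}{g}\Pi_{\hat\gamma}\Pi_{y_1}\hat p_1,\qquad k\Pi_{y_1}\hat p_1,\qquad-\Pi_{y_i}\hat p_i
\]
to the equations for $\hat\gamma$, $\hat v$ and $\hat p_i$, where $k>0$. Put $\tilde\gamma=gR(\hat\gamma-\gamma)$, $\tilde v=R(\hat v-v)$ and $\tilde p_i=R(\hat p_i-p_i)$. To first order, $\tilde\gamma\perp e_3$ and
\[
\dot{\tilde\gamma}=k^2\Pi_{e_3}B_1\tilde p_1,\qquad
\dot{\tilde v}=\tilde\gamma+kB_1\tilde p_1,\qquad
\dot{\tilde p}_i=-\tilde v-B_i\tilde p_i.
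\]
In the variables $\zeta_1=\tilde v+k\tilde p_1$ and $\zeta_2=\tilde\gamma/k+k\Pi_{e_3}\tilde p_1$, these give
\begin{gather*}
\dot\zeta_1=k(\zeta_2-\zeta_1)+O(k^2|\tilde p_1|),\qquad
\dot\zeta_2=-k\Pi_{e_3}\zeta_1+O(k^2|\tilde p_1|),\\
\dot{\tilde p}_1=-(B_1-kI)\tilde p_1-\zeta_1.
\end{gather*}
The $\zeta$-subsystem is $k$ times a fixed Hurwitz system on $\R^3\times e_3^\perp$, so its gain from $\tilde p_1$ is $O(k)$. The gain from $\zeta_1$ to $\tilde p_1$ is $O(1)$. For small $k$, the small-gain theorem gives uniform exponential stability, and the other $\tilde p_i$ follow in cascade. Theorem \ref{thm:main} applies.
\end{proof}

The hypothesis holds, for example, for the constant input simulated in \cite{saha}. Its bounded trajectories are circular flights, along which no landmark has a constant inertial bearing.

\section{Conclusion}

For bounded trajectories and Lipschitz inputs, in dimension at least three and with a non-separating output, detectability is the only obstacle between a local minimal observer and an almost-global one. The minimality obtained for LI-SLAM in \cite{saha} is thus available for a large class of systems without symmetry. The construction relies on a very large tree and very thin tubes, and we claim no useful noise tolerance or computational cost for it. Bounds on the gains needed by minimal observers, the two-dimensional case, and unbounded trajectories are not settled here.

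\end{document}
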